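# The price of not knowing the number of components in principal component regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal component regression assumes that the response depends on a small, unknown number $k$ of components. This paper studies what it costs not to know $k$. The design is Gaussian with unknown covariance $\Sigma$. We assume that $\|\Sigma\|$ and the response variance are at most one, that $\operatorname{tr}\Sigma^2\le r$, and that the relevant population components have variances at least $b$, with $r$ and $b$ known. No eigengap or minimum signal is required. We construct confidence intervals for the noise variance and for a regression coefficient that are valid in finite samples over all such models with at most $K$ components, $K=\infty$ included, and that shorten automatically when $k$ is small. For fixed $k,K$ and $n\log^2n\le r\le p$, their lengths are optimal up to constants. For the coefficient with $K=\infty$ this also requires $r\ge n^{1+\gamma}$ for some $\gamma>0$. As long as the intervals shrink, uncertainty about $k$ lengthens the interval for the variance by one factor $\sqrt{r/n}$, however large $K$ is. For the coefficient this factor is paid for every extra component allowed, until a square-root rate is reached. We also give a fiducial distribution for $k$. Its lower confidence limits are asymptotically valid when $\operatorname{tr}\Sigma^2/n\to\infty$, and they attain the exact power envelope in a class of spiked models with unknown orientation.

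**Keywords and phrases:** Adaptive confidence intervals, fiducial inference, minimax lower bounds, model dimension selection, weak factors.

## 1. Introduction

Consider $n$ independent observations from the linear model

$$y=x^T\beta+\sigma u,\qquad x\sim N_p(0,\Sigma),\quad u\sim N(0,1),\tag{1}$$

where $x$ and $u$ are independent, $\theta=(\Sigma,\beta,\sigma^2)$ is unknown, and $p$ may be much larger than $n$. Principal component (PC) regression rests on the assumption that $\beta$ is a combination of $k$ directions of large predictor variance. In practice $k$ is unknown.

Wu, Hannig and Lee (2021) asked for a joint account of the uncertainty in $k$, $\sigma^2$ and $\beta$. For a fixed design, with the signal in the leading sample PCs, they derived a generalized fiducial distribution and showed that it concentrates on the true $k$ under a signal strength condition. This describes the case in which the data eventually remove all doubt about $k$. Consistent selection does not give uniform coverage (Leeb and Pötscher, 2005), and it does not show how long an interval must be while doubt remains.

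We study this question for the population components in (1). An interval must cover whenever there are at most $K$ relevant components, and its length is judged when there are only $k$. For the corresponding question in sparse regression, the length is governed by the larger model (Cai and Guo, 2017). PC regression behaves differently. Put

$$d=\max\{1,\sqrt{r/n}\},\qquad \delta_j=d^{\,j}/\sqrt n,$$

where $r$ bounds $\operatorname{tr}\Sigma^2$. Under the conditions of Theorems 4.1 and 4.2, the optimal lengths for $\sigma^2$ and for a coefficient have the orders

$$L_\sigma=\min\{\delta_{k+K},\ \delta_{2k+1},\ 1\},\qquad L_\beta=\min\{\delta_{k+K-1},\ \delta_{2k+1}^{1/2},\ 1\}.\tag{2}$$

Terms containing $K$ are omitted when $K=\infty$. In particular, short intervals are possible without assuming that $k$ is small, because the data can confirm it.

To interpret $d$, take a few spikes of size $\lambda$ above unit noise. After rescaling, $\sqrt{r/n}$ is about $\sqrt{p/n}/\lambda$. Thus $d\to\infty$ places the components far below the threshold at which sample eigenvectors begin to correlate with them (Baik, Ben Arous and Péché, 2005; Paul, 2007). Standard inference for factor regression works above this threshold (Bai and Ng, 2006). There an upper bound on the number of factors can replace knowledge of it (Liao *et al.*, 2026). Green and Romanov (2024) compute the risk of PC regression when $p$ is proportional to $n$.

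The closest earlier work concerns explained variance with unknown $\Sigma$. Verzelen and Gassiat (2018) used moment matching to rule out consistent estimation when $p$ exceeds $n$ by a power. Kong and Valiant (2018) introduced the moment estimators used below and determined, up to constants, the accuracy attainable when $n$ is a fixed power of $p$. Those lower bounds concern errors of constant order and do not address adaptation to $k$. For (2) we need a comparison of experiments that is accurate at the scale $\delta_j$ of each moment. This is Lemma C.1, which also gives the exact power envelope for $k$.

Several other ideas are borrowed. The notion of relevant components is that of Helland (1990). The use of a squared polynomial to compare a $k$-atomic measure with an arbitrary one comes from the method of moments for mixtures (Lindsay, 1989; Wu and Yang, 2020). The lower bounds use Gauss quadrature and bidiagonalization (Golub and Meurant, 2010; Dumitriu and Edelman, 2002).

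## 2. An introduction to spectral moments

Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors $\phi_i$. Fix a unit vector $a$. The coefficient of interest is $a^T\beta$. Let $\nu$ be the measure with mass $\lambda_i(\phi_i^T\beta)^2$ at $\lambda_i$, and let $\xi$ be the signed measure with mass $(a^T\phi_i)(\phi_i^T\beta)$ at $\lambda_i$. Write $v=\operatorname{Var}(y)$ and

$$m_j=\beta^T\Sigma^{j+1}\beta=\int t^j\,d\nu,\qquad g_j=a^T\Sigma^{j+1}\beta=\int t^{j+1}\,d\xi .$$

Then $\sigma^2=v-m_0$ and $a^T\beta=\int d\xi$.

The *order* $k(\theta)$ is the number of atoms of $\nu$. It is the least number of eigenvectors needed to represent $\beta$, so it is at most $k$ whenever $\beta$ lies in the span of the first $k$ PCs. We assume

$$\lambda_1\le1,\qquad \operatorname{tr}\Sigma^2\le r,\qquad 0<v\le1.\tag{3}$$

For fixed $b\in(0,1)$, let $\Theta_K$ consist of all $\theta$ satisfying (3) for which $\nu$ is supported in $[b,1]$ and $k(\theta)\le K$. The class $\Theta_\infty$ says only that the signal lies in directions of large variance. There may be any number of them.

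Let $X$ be the design matrix, $\boldsymbol y$ the response vector, and $G$ the strictly upper triangular part of $XX^T$. Following Kong and Valiant (2018), define, for $j<n$,

$$\hat v=\frac{\|\boldsymbol y\|^2}{n},\qquad \hat m_j=\frac{\boldsymbol y^TG^j\boldsymbol y}{\binom n{j+1}}\ \ (j\ge1),\qquad \hat g_j=\frac{(Xa)^TG^j\boldsymbol y}{\binom n{j+1}}\ \ (j\ge0).$$

The next lemma is a dimension-free form of their variance bound.

**Lemma 2.1.** *Under (3) these estimators are unbiased. The standard deviations of $\hat m_j$ and $\hat g_j$ are at most $c_j\delta_j$, and that of $\hat v$ is at most $c_0\delta_0$, where $c_j=\{1+\sqrt{3(j+1)}\}^{j+1}$.*

## 3. Moment inference for principal component regression

Put $e_j=2^{1+j/2}c_j\delta_j/\sqrt\alpha$. Let $\widehat\Theta$ be the set of $\theta\in\Theta_K$ such that

$$|v-\hat v|\le e_0,\qquad |m_j-\hat m_j|\le e_j\ \ (1\le j<n),\qquad |g_j-\hat g_j|\le e_j\ \ (0\le j<n).\tag{4}$$

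Let $I_\sigma$ and $I_\beta$ be the smallest closed intervals containing the values of $\sigma^2$ and $a^T\beta$ over $\widehat\Theta$. No number of components is selected.

To assess $k$ itself, let $\mathcal R_k$ be the set of monic polynomials of degree $k$ with all roots in $[0,1]$, and define

$$w_k=\min_{R\in\mathcal R_k}\int tR(t)^2\,d\nu(t).\tag{5}$$

Then $w_k=0$ exactly when $k(\theta)\le k$. The integral in (5) is a linear combination of $m_1,\dots,m_{2k+1}$. Let $\bar m_j$ be the average of $\hat m_j$ over all orderings of the sample, and let $\hat w_k$ be the minimum in (5) with each $m_j$ replaced by $\bar m_j$. Its standard error will be shown to be

$$s_k=\sqrt{2/n}\;v\,(\operatorname{tr}\Sigma^2/n)^{k+1/2}.$$

Define $\hat s_k$ by replacing $v$ with $\hat v$, and $\operatorname{tr}\Sigma^2$ with the average of $(x_i^Tx_{i'})^2$ over $i<i'$.

### 3.1. Practical generation of a fiducial sample

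Put $T_k=\hat w_k/\hat s_k$ for $0\le k\le n/2-1$. Theorem 4.3 gives the approximate data generating equation $T_k=w_k/\hat s_k+u$, with $u$ standard normal. We invert it in the fiducial manner (Hannig *et al.*, 2016):

1. Draw $u^*\sim N(0,1)$.
2. Return the smallest $k$ with $T_k\le u^*$, or $\infty$ if there is none.

The resulting distribution function is $\Pi(k)=1-\Phi(\min_{l\le k}T_l)$. It needs no penalty and does not depend on the units of $y$. Its $\alpha$-quantile is

$$\hat k_\alpha=\min\{l:T_l\le z_\alpha\},\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$

## 4. Theoretical properties

The proofs are given in the appendices. In the first two theorems $k$ is finite and $1\le k\le K\le\infty$.

**Theorem 4.1.** *For every $n,p,r$ and $\theta\in\Theta_K$, there is an event of probability at least $1-\alpha$ on which $\sigma^2\in I_\sigma$ and $a^T\beta\in I_\beta$. If $\theta\in\Theta_k$, then on the same event*

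$$|I_\sigma|\le CL_\sigma,\qquad |I_\beta|\le CL_\beta .$$

*The constant depends only on $k,b,\alpha$, and on $K$ when $K$ is finite.*

We remark that Gaussianity enters this theorem only through the inequality $Ef^4\le3(Ef^2)^2$ for linear forms $f$ in $(x,y)$. Any other known constant can replace 3, in that inequality and in $c_j$.

**Theorem 4.2.** *Fix $k,K,b$ and $\alpha<1/3$, and suppose $n\log^2n\le r\le p$. There is $c>0$ such that the following holds for all large $n$.*

*(a) Every interval $I$ that covers $\sigma^2$ with probability at least $1-\alpha$ throughout $\Theta_K$ satisfies $P_\theta(|I|\ge cL_\sigma)>\alpha$ for some $\theta\in\Theta_k$.*

*(b) The same holds for $a^T\beta$ and $L_\beta$ if $K$ is finite. It also holds for $K=\infty$ if $r\ge n^{1+\gamma}$ for a fixed $\gamma>0$.*

The proof uses only models in which $\beta$ loads on exactly the first $k(\theta)$ components. Hence the top-down restriction of Wu, Hannig and Lee (2021) does not improve the rates in (2).

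**Theorem 4.3.** *Fix $k\ge0$. Along any sequence of models (1) with $\lambda_1\le1$, $v>0$ and $\operatorname{tr}\Sigma^2/n\to\infty$,*

$$(\hat w_k-w_k)/\hat s_k\xrightarrow{d}N(0,1).$$

*Along such a sequence the following statements hold.*

*(a) If $k(\theta)\le k$, then $\liminf P(\hat k_\alpha\le k)\ge1-\alpha$. If in addition $k=0$ or $w_{k-1}/s_{k-1}\to\infty$, then $\Pi(k)$ is asymptotically uniform on $(0,1)$.*

*(b) If $w_k/s_k\to h\in(0,\infty]$, then $P(\hat k_\alpha>k)\to\Phi(h-z_\alpha)$.*

The normal limit requires no separation of the eigenvalues and no lower bound on the coefficients. For $k=0$ the procedure is essentially the global test of Zhong and Chen (2011). The last theorem shows that the power in (b) cannot be improved in spiked models.

**Theorem 4.4.** *Fix $1\le k<m$, $b$ and $\sigma_0>0$. Consider a sequence of models with $k(\theta)>k$, $v\le1$ and $\sigma\ge\sigma_0$. Suppose that $\Sigma$ has $m$ eigenvalues in $[b,1]$, that $\beta$ lies in the span of their eigenvectors, and that all other eigenvalues equal $\tau$, where*

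$$\tau\le b\sigma_0^2/6,\qquad \tau^2p\ge n\log^2n.$$

*Suppose $w_k/s_k\to h\in[0,\infty)$. Take any tests of $k(\theta)\le k$ with asymptotic level at most $\alpha$ along all null sequences allowed in Theorem 4.3. Their power, averaged over a uniform rotation of $(\Sigma,\beta)$, has upper limit at most $\Phi(h-z_\alpha)$.*

The test $\hat k_\alpha>k$ is rotation invariant. It is therefore asymptotically most powerful among such invariant tests at each of these alternatives with $h>0$.

## 5. An example

Let $r=n^{1+\gamma}\le p$ with $\gamma>0$, so that $\delta_j=n^{(j\gamma-1)/2}$. Table 1 follows from Theorems 4.1 and 4.2.

**Table 1.** *Necessary and sufficient conditions for intervals that are valid on $\Theta_K$ to shrink uniformly on $\Theta_k$.*

| Target | $K=k$ | $K=k+1$ | $k+2\le K\le\infty$ |
|---|---|---|---|
| $\sigma^2$ | $\gamma<1/(2k)$ | $\gamma<1/(2k+1)$ | $\gamma<1/(2k+1)$ |
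| $a^T\beta$ | $\gamma<1/(2k-1)$ | $\gamma<1/(2k)$ | $\gamma<1/(2k+1)$ |

For instance, take $\gamma=1/5$ and $k=1$. The optimal length for $\sigma^2$ is of order $n^{-0.3}$ if $K=1$, and $n^{-0.2}$ for every $K\ge2$. For the coefficient the orders are $n^{-0.4}$, $n^{-0.3}$ and $n^{-0.2}$ when $K=1,2,3$, and $n^{-0.1}$ for every $K\ge4$. With $k=3$, neither interval can shrink uniformly, even if $k$ is known.

Theorems 4.3 and 4.4 give a threshold for the order as well. Suppose $v$ and $\nu$ are fixed, $\nu$ has $k\ge2$ atoms, and the model is spiked as in Theorem 4.4 with $\operatorname{tr}\Sigma^2\asymp n^{1+\gamma}$. The last component is detected with probability tending to one if $\gamma<1/(2k-1)$. If $\gamma>1/(2k-1)$, no invariant test has asymptotic power above its level.

## 6. Conclusion

For Gaussian PC regression with weak components of comparable variance, this paper found the optimal lengths of confidence intervals when the number of components is uncertain. It also gave a calibrated fiducial distribution for that number.

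Some questions remain open. The intervals use known $b$ and $r$, their constants are conservative, and they have not been studied numerically. The lower bounds do not cover $r<n\log^2n$. For the coefficient with $K=\infty$ they do not cover $r=n^{1+o(1)}$. Prediction intervals have not been considered.

## Appendix A: Proofs of Lemma 2.1 and Theorem 4.1

*Proof of Lemma 2.1.* Write $z=(x,y)$. Each estimator is the average, over increasing $(j+1)$-tuples of observations, of

$$\psi(z_0,\dots,z_j)=f(z_0)(x_0^Tx_1)\cdots(x_{j-1}^Tx_j)y_j,$$

where $f(z)$ is $y$ or $a^Tx$. Independence gives unbiasedness.

Let $S\subset\{0,\dots,j\}$ have $s\ge1$ elements. Integrating out the arguments outside $S$ and relabelling leaves

$$f_1(z_1)(x_1^T\Sigma^{l_1}x_2)\cdots(x_{s-1}^T\Sigma^{l_{s-1}}x_s)f_2(z_s),$$

where $l_i\ge0$ and $f_1,f_2$ are linear forms of variance at most one. Linear forms satisfy $E(f^2f'^2)\le3Ef^2Ef'^2$, and hence $E\{(x^T\Sigma x)f^2\}\le3rEf^2$. Also $E(x^T\Sigma^lx')^2\le x'^T\Sigma x'$ for fixed $x'$. Integrating from left to right bounds the second moment of the display by $3^sr^{s-1}$. The Hoeffding component $\psi_S$ is an orthogonal projection of this conditional expectation, so it obeys the same bound.

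The average of $\psi_S$ over increasing tuples is a convex combination of orthogonal terms, one for each $s$-subset of the sample. Each weight is at most the probability that a random $(j+1)$-subset contains that subset, which is at most $\{(j+1)/n\}^s$. The second moment of the average is therefore at most

$$\{3(j+1)\}^s\,n^{-1}(r/n)^{s-1}.\tag{6}$$

Taking square roots and summing over $S$ proves the lemma. $\square$

*Proof of Theorem 4.1.* By Chebyshev's inequality, (4) fails at the true $\theta$ with probability at most $\sum_{j\ge0}2\alpha/2^{j+2}=\alpha$.

Suppose it holds and $\theta\in\Theta_k$. Take any $\tilde\theta\in\widehat\Theta$. The constrained moments of index $j$ then differ by at most $2e_j$. The bounds $\sigma^2\le1$ and $|a^T\beta|\le b^{-1/2}$ give the terms equal to one in (2). They also cover bounded $n$, so we may assume that all moments used below have index less than $n$.

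Choose $t_1,\dots,t_k\in[b,1]$ including all atoms of $\nu$, and put $R(t)=\prod_i(1-t/t_i)$. Its coefficients are bounded in terms of $k$ and $b$. Since $R$ vanishes on the support of $\nu$,

$$b\int R^2\,d\tilde\nu\le\int tR^2\,d(\tilde\nu-\nu)\le C\delta_{2k+1}.\tag{7}$$

The polynomial $1-R^2$ has no constant term. Therefore

$$|\tilde m_0-m_0|\le\int R^2\,d\tilde\nu+\Big|\int(1-R^2)\,d(\tilde\nu-\nu)\Big|\le C\delta_{2k+1}.$$

Similarly,

$$a^T\tilde\beta-a^T\beta=a^TR(\tilde\Sigma)\tilde\beta+\int(1-R)\,d(\tilde\xi-\xi).$$

By (7), $\|R(\tilde\Sigma)\tilde\beta\|^2=\int t^{-1}R^2\,d\tilde\nu\le C\delta_{2k+1}$. The integral is $O(\delta_{k-1})$, and $\delta_{k-1}\le\delta_{2k+1}^{1/2}$ whenever $\delta_{2k+1}\le1$.

If $K$ is finite, form the corresponding polynomial $\tilde R$ of degree $K$ for $\tilde\theta$. The product $R\tilde R$ vanishes on the supports of all four measures, so

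$$\tilde m_0-m_0=\int(1-R\tilde R)\,d(\tilde\nu-\nu)=O(\delta_{k+K}),$$

$$a^T\tilde\beta-a^T\beta=\int(1-R\tilde R)\,d(\tilde\xi-\xi)=O(\delta_{k+K-1}).$$

Finally, $|\tilde v-v|\le C\delta_0$. $\square$

## Appendix B: Proof of Theorem 4.3

*Proof.* Scale $y$ so that $v=1$, and put $r=\operatorname{tr}\Sigma^2$ and $q=2k+1$. The polynomials $tR^2$ in (5) are monic with uniformly bounded coefficients. Hence

$$\hat w_k-w_k=\bar m_q-m_q+O\Big(\max_{1\le j<q}|\bar m_j-m_j|\Big).$$

Averaging over orderings preserves (6). Since $r/n\to\infty$, the remainder above is $o_p(s_k)$, as is every Hoeffding term of $\bar m_q-m_q$ except the highest. The highest term is $(1+o(1))n^{-q-1}S_n$, where

$$S_n=\sum(x_{i_0}y_{i_0}-\Sigma\beta)^T\prod_{l=1}^{q-1}(x_{i_l}x_{i_l}^T-\Sigma)\,(x_{i_q}y_{i_q}-\Sigma\beta).$$

The sum is over distinct $i_0,\dots,i_q$. Regard each such tuple as a path with $q$ edges.

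Expand $ES_n^\mu$ as a sum over $\mu$ paths. A term vanishes unless every index lies on at least two paths. There are thus $O(n^{\mu(q+1)/2})$ nonzero terms. Those in which some index lies on three or more paths are fewer by a factor $O(n^{-1/2})$.

Apply Wick's formula to a nonzero term. Centering only removes the pairings within a factor. Each remaining pairing arranges the $\mu q$ edges into cycles and into chains that end at responses. A chain contributes at most one in absolute value. A cycle of $l$ edges contributes $\operatorname{tr}\Sigma^l$, and $l\ge2$ because the two ends of an edge have different indices. Each cycle therefore contributes at most $r$. So a pairing contributes $r^{\mu q/2}$ if all edges lie in cycles of length two, and at most $r^{(\mu q-1)/2}$ otherwise.

In a leading term, then, each index lies on exactly two paths, and each edge is shared with another path. Consecutive edges have an index in common, so they are shared with the same path. The paths therefore form disjoint pairs that coincide up to reversal. Counting them gives

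$$\frac{ES_n^\mu}{(2n^{q+1}r^q)^{\mu/2}}\longrightarrow\begin{cases}(\mu-1)!!,&\mu\text{ even},\\0,&\mu\text{ odd}.\end{cases}$$

Thus $(\hat w_k-w_k)/s_k\to N(0,1)$. Since $E(x_1^Tx_2)^4\le9r^2$, the estimator of $r$ has variance $O(r^2/n)$. Also $\hat v\to1$, so $\hat s_k/s_k\to1$ in probability.

Multiplying a polynomial in $\mathcal R_l$ by $t$ shows that $w_{l+1}\le w_l$, while $s_{l+1}/s_l=r/n\to\infty$. Under the additional condition in (a), and under (b), it follows that $T_l\to\infty$ in probability for all $l<k$. Both statements now follow from the limit of $T_k$. $\square$

## Appendix C: A comparison of experiments

Let $\ell\in\{1,2\}$ and fix $c_*\in(0,1]$. A *core* is a centered Gaussian vector $(V,H)\in\mathbb R^\ell\times\mathbb R^m$, with $m$ bounded, whose covariance lies between $c_*I$ and $2I$. Write

$$\Gamma=\operatorname{Cov}(V),\qquad L=\operatorname{Cov}(H,V),\qquad \Psi=\operatorname{Cov}(H).$$

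Take $0<\tau\le c_*/2$, $p'=p-\ell+1$, and a $p'\times m$ matrix $U$ with orthonormal columns. With $g$ an independent standard Gaussian vector, set

$$x'=UH+\sqrt\tau\,(I-UU^T)g.$$

If $\ell=1$, let $y=V$ and $x=x'$. If $\ell=2$, write $V=(y,x^{(1)})$ and let $x=(x^{(1)},x')$ and $a=(1,0,\dots,0)^T$.

This is a model of the form (1). Its eigenvalues are those of the predictors in the core, together with $\tau$. None of $\sigma^2$, $\nu$, $a^T\beta$ (when $\ell=2$), or

$$M_j=\operatorname{Cov}(V,x)\,\Sigma^{j-1}\operatorname{Cov}(x,V),\qquad j\ge1,$$

depends on $U$. For $\ell=1$, $M_j=m_j$. For $\ell=2$, the entries of $M_j$ are $m_j$, $g_j$ and $a^T\Sigma^{j+1}a$.

Let $\mathbb P$ be the law of $n$ observations when $U$ is drawn once, uniformly. Put $\rho=\{n/(\tau^2p')\}^{1/2}$.

**Lemma C.1.** *Let $n\to\infty$ with $\rho=O(1/\log n)$. Take two cores with the same $\ell$ and $\Gamma$, and use the same $\tau$ and $p$ for both. The cores may depend on $n$ and may have different $m$. Put $\Delta_j=\|M_j-\tilde M_j\|$.*

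*(a) Uniformly over these choices,*

$$\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le C\sqrt n\sum_{j\ge1}(C\rho)^j\Delta_j+o(1).$$

*(b) Let $\ell=1$ and fix $q$. Suppose $\Delta_j=0$ for $j<q$, $\Delta_j\le2^j\Delta_q$ for $j>q$, and $\sqrt n\rho^q\Delta_q/(\sqrt2\,\Gamma)\to h<\infty$. Then tests of asymptotic level $\alpha$ under $\mathbb P$ have asymptotic power at most $\Phi(h-z_\alpha)$ under $\tilde{\mathbb P}$.*

*Proof.* We reveal the data $\ell$ rows or columns at a time and show that the $j$th block depends only on the first $j$ moments. We repeatedly use the following bound, valid for $\Omega,\tilde\Omega\succeq cI$:

$$\mathrm{TV}\{N(0,\Omega)^{\otimes N},N(0,\tilde\Omega)^{\otimes N}\}\le c^{-1}\sqrt N\,\|\Omega-\tilde\Omega\|_F.\tag{8}$$

It follows from Pinsker's inequality, because the symmetrized divergence for one observation is $\frac12\operatorname{tr}\{\Omega^{-1}(\Omega-\tilde\Omega)\tilde\Omega^{-1}(\Omega-\tilde\Omega)\}$.

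*Step 1: Gaussian loadings.* Since $\tau\le c_*/2$, we can write $x'=Uf+\sqrt\tau g$, where $(V,f)$ is Gaussian, independent of $g$, with covariance blocks $\Gamma$, $L$ and $\Psi-\tau I$.

A standard Gaussian $p'\times m$ matrix has the form $B=\sqrt{p'}\,US$, with $U$ uniform, $S$ independent of $U$, and $E\|S-I\|=O(p'^{-1/2})$. Given $U$ and $S$, replacing $Uf$ by $USf$ changes only the covariance of the core. The change is $O(\|S-I\|)$ when $\|S-I\|$ is small. By (8), the replacement costs $O(\sqrt{n/p'})=O(\rho)$ in total variation.

After division of $x'$ by $\sqrt\tau$, the data consist of the $n\times\ell$ matrix $Y_0$ with rows $V_i$ and the matrix $\Xi+\zeta AB^T$. Here $\Xi$ is standard Gaussian, $A$ has rows $f_i$, and $\zeta^2=1/(\tau p')$. Note that $\zeta^2\sqrt{np'}=\rho$ and $n=o(p')$.

*Step 2: Successive conditioning.* Say that an $N'\times N$ matrix has *type* $(W,D,E)$ if it is distributed as $\Xi+\zeta AB^T$ with the following independent ingredients. The matrix $\Xi$ is standard Gaussian. The first $\ell$ rows of $A$ equal $W^T$ and its other rows are $N(0,D)$. The rows of $B$ are $N(0,E)$.

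Suppose $D,E\preceq2I$, $\|W\|^2\le CN'$ and $NN'\le np'$. Add to the first $\ell$ rows of $A$ a matrix with bounded second moment, independent of $(\Xi,B)$. Given $A$, the columns are independent $N(0,I+\zeta^2AEA^T)$. By (8), the law changes by at most $C\zeta^2\sqrt{NN'}\le C\rho$. We call this a *small change*.

Set $N_0=n$, $N_1=p'$ and $N_{j+1}=N_{j-1}-\ell$. For each $N_j\times\ell$ matrix $Y_j$ below, put $P_j=(Y_j^TY_j)^{1/2}$. Choose an orthogonal matrix $O_j$, depending only on $Y_j$, with $O_jY_j=(P_j,0)^T$.

Condition on $Y_0$, regress $A$ on it, and put $Z_1=O_0(\Xi+\zeta AB^T)$. After the regression residuals in the first $\ell$ rows of $O_0A$ are deleted, $Z_1$ has type

$$W_1=L\Gamma^{-1}P_0,\qquad D_1=\Psi-\tau I-L\Gamma^{-1}L^T,\qquad E_1=I.$$

Now let $Z_j$ have size $N_{j-1}\times N_j$ and type $(W_j,D_j,E_j)$. Let $Y_j$ be the transpose of its first $\ell$ rows. The rows of $Y_j$ are independent $N(0,\Omega_j)$, where

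$$\Omega_j=I+\zeta^2W_j^TE_jW_j.$$

We also write $\Omega_0=\Gamma$. Let $Z_{j+1}$ be $O_j$ times the transpose of the remaining rows of $Z_j$. Condition on $Y_j$ and regress $B$ on it. After the residuals in the first $\ell$ rows of $O_jB$ are deleted, $Z_{j+1}$ has type

$$W_{j+1}=\zeta E_jW_j\Omega_j^{-1}P_j,\qquad D_{j+1}=E_j-\zeta^2E_jW_j\Omega_j^{-1}W_j^TE_j,\qquad E_{j+1}=D_j.\tag{9}$$

All $D_j$ and $E_j$ lie between $0$ and $2I$. For any $J$, the map from the data to $(Y_0,\dots,Y_{J-1},Z_J)$ is invertible and does not depend on the core.

*Step 3: A recursion for the moments.* Define matrix power series

$$F_0(z)=\Gamma+zL^T\{I-z(\Psi-\tau I)\}^{-1}L,\qquad F_j(z)=I+\zeta^2W_j^TE_j(I-zD_jE_j)^{-1}W_j.$$

Each has the form $\Omega_j+zL_*^T(I-z\Psi_*)^{-1}L_*$. For $j\ge1$, take $L_*=\zeta D_j^{1/2}E_jW_j$ and $\Psi_*=D_j^{1/2}E_jD_j^{1/2}$. The Woodbury identity gives

$$\Omega_j^{-1}-F_j(z)^{-1}=z\,\Omega_j^{-1}L_*^T\{I-z(\Psi_*-L_*\Omega_j^{-1}L_*^T)\}^{-1}L_*\Omega_j^{-1}.$$

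Comparing this with the types in Step 2, we obtain the continued fraction step

$$F_{j+1}(z)=I+\zeta^2P_j\,\frac{F_j(0)^{-1}-F_j(z)^{-1}}{z}\,P_j,\qquad j\ge0.\tag{10}$$

To relate $F_0$ to the moments, put

$$\mathcal M(z)=\Gamma+\sum_{j\ge1}M_jz^j,\qquad \mathcal N(z)=\Gamma+zL^T(I-z\Psi)^{-1}L.$$

For $\ell=1$ these agree. For $\ell=2$, let $e=(0,1)^T$. Block inversion of $I-z\Sigma$ gives

$$\mathcal M=\mathcal N+\frac{z\,\mathcal Nee^T\mathcal N}{1-z\,e^T\mathcal Ne},\qquad\text{so}\qquad \mathcal N^{-1}=\mathcal M^{-1}+z\,ee^T.$$

Moreover $F_0(z)=\mathcal N\{z/(1+\tau z)\}$. In both cases,

$$F_0(z)^{-1}-\tilde F_0(z)^{-1}=(\mathcal M^{-1}-\tilde{\mathcal M}^{-1})\{z/(1+\tau z)\}.\tag{11}$$

*Step 4: Bounds along the recursion.* For a series $F=\sum_iF^{[i]}z^i$, let $|F|_j=\sum_{i\le j}z_0^i\|F^{[i]}\|$, where $0\le j\le\infty$. These seminorms are submultiplicative. Since $\|M_j\|\le2^{j+1}$ and $\Gamma\succeq c_*I$, we can fix $z_0\le1/2$ so that $\mathcal M^{-1}$ and $\tilde{\mathcal M}^{-1}$ have bounded norm at radius $2z_0$. The series $z/(1+\tau z)$ has no constant term and has norm at most $2z_0$. By (11) and the identity $F^{-1}-\tilde F^{-1}=F^{-1}(\tilde F-F)\tilde F^{-1}$,

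$$|F_0^{-1}|_\infty\le C,\qquad |F_0^{-1}-\tilde F_0^{-1}|_j\le C\sum_{i\le j}\Delta_i.$$

Run both recursions with the same $Y_0,Y_1,\dots$. Call the history before stage $j$ *regular* if $\|P_i\|^2\le3N_i$ for all $i<j$. Suppose $\|P_i\|^2\le3N_i$ and both $|F_i-I|_\infty$ and $|\tilde F_i-I|_\infty$ are at most $1/2$. Then (10) yields

$$|F_{i+1}-I|_\infty\le C\zeta^2N_i|F_i-I|_\infty,\qquad |F_{i+1}-\tilde F_{i+1}|_l\le C\zeta^2N_i|F_i-\tilde F_i|_{l+1}.$$

Put $\pi_j=\prod_{i<j}(C\zeta^2N_i)$, with $C$ large. We have $N_i\le n$ for even $i$ and $N_i\le p'$ for odd $i$. Hence, for $j\ge1$ and large $n$,

$$\pi_j\le(C\rho)^j\le\tfrac12,\qquad \sqrt{N_j}\,\pi_j\le\sqrt n\,(C\rho)^j.$$

Induction, using (9) for the first bound, now gives on regular histories

$$\zeta^2\|W_j\|^2\le\pi_j,\qquad |F_j-I|_\infty\le\pi_j,\qquad \sqrt{N_j}\,\|\Omega_j-\tilde\Omega_j\|\le\sqrt n\,(C\rho)^j\sum_{i\le j}\Delta_i.\tag{12}$$

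In particular $\|W_j\|^2\le CN_{j-1}$, so each deletion in Step 2 is a small change. Also $\Omega_j\preceq2I$. By Chebyshev's inequality, regularity first fails at a given stage with probability $O(1/n)$, as long as $N_j\ge n/2$.

*Step 5: The remaining matrix.* For odd $j$, (12) gives $\|W_j\|^2\le Cn(C\rho)^{j-1}$. Let $J$ be an odd integer for which this is at most one, and in (b) take $J>q$. We can choose $J=O(\log n/\log\log n)$, so $J\rho\to0$. Setting $W_J=0$ is then one more small change.

The resulting $N'\times N$ matrix $\Xi+\zeta AB^T$ is within $o(1)$ of $\Xi$ in total variation. We verify this by a truncated second moment, as in Perry *et al.* (2018). Restrict $(A,B)$ to $\|A\|^2\le3N'$ and $\|B\|^2\le3N$, an event of probability $1-o(1)$. The second moment of the likelihood ratio is

$$E\exp\{\zeta^2\langle A^TA',B^TB'\rangle\},$$

where $(A',B')$ is an independent copy. Lifting the restriction on the copy gives an upper bound, up to a factor $1+o(1)$. Given $(A,B)$, the matrices $A^TA'$ and $B^TB'$ are then independent centered Gaussians with covariances at most $6N'I$ and $6NI$. The second moment is thus at most $(1+o(1))E\exp(6\rho\chi\chi')$, where $\chi,\chi'$ are independent chi variables with $m^2$ degrees of freedom. This tends to one.

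*Step 6: Conclusion.* Let $\mathbb Q$ be the law under which each $Y_j$, $j<J$, has conditionally independent $N(0,\Omega_j)$ rows and $Z_J$ is independent standard Gaussian. Making the above replacements in turn gives

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le CJ(\rho+1/n)+o(1)=o(1).$$

The same holds for $\tilde{\mathbb P}$ and $\tilde{\mathbb Q}$. Couple $\mathbb Q$ and $\tilde{\mathbb Q}$ one block at a time. The laws of $Y_0$ agree. For the later blocks, apply (8) and (12) and sum over $j$. This proves (a).

In (b), the blocks before $Y_q$ have the same law. By (12), the blocks after $Y_q$ contribute $O(\sqrt n\rho^{q+1}\Delta_q)+o(1)=o(1)$. We may therefore give them the same conditional laws under both hypotheses.

The leading term of $\tilde F_0-F_0$ is $\pm\Delta_qz^q$. Each of the next $q$ applications of (10) lowers its degree by one and multiplies its coefficient by $\zeta^2P_i^2/\Omega_i^2$. Hence

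$$|\tilde\Omega_q-\Omega_q|=\Delta_q\prod_{i<q}\zeta^2P_i^2/\Omega_i^2.$$

Here $P_i^2/(N_i\Omega_i)\to1$ and, for $i\ge1$, $\Omega_i\to1$, both in probability. It follows that $\sqrt{N_q/2}\,|\tilde\Omega_q-\Omega_q|\to h$ in probability. The log likelihood ratio of the $N_q$ normal entries of $Y_q$ therefore converges to $N(-h^2/2,h^2)$ under $\mathbb Q$. The Neyman–Pearson lemma and Le Cam's third lemma give (b). $\square$

## Appendix D: Proofs of Theorems 4.2 and 4.4

We first record when a regression defines a core. Suppose its predictor eigenvalues lie in $[b',1]$ and $v\le1$. Then its joint covariance is at most $2I$, and its joint precision matrix has norm at most

$$1/b'+(1+\|\beta\|^2)/\sigma^2\le3/(b'\sigma^2).\tag{13}$$

*Proof of Theorem 4.2.* By rotation invariance we may take $a=(1,0,\dots,0)^T$. First let $K$ be finite, and put $q=\min(2k+1,k+K)$.

For a finite set $A\subset[b,1]$, define

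$$\omega_A(t)=\Big\{t\prod_{s\in A\setminus\{t\}}(t-s)\Big\}^{-1},\qquad t\in A,$$

and set $\omega_A=0$ elsewhere. Its signs alternate, starting with $+$ at the largest point. The usual identities for divided differences give

$$\sum_t\omega_A(t)t^j=0\quad(1\le j<|A|),\qquad \sum_t\omega_A(t)=\frac{(-1)^{|A|-1}}{\prod_{t\in A}t}.\tag{14}$$

Fix disjoint sets $S,\tilde S\subset[b,1]$ with $k$ and $K$ points. Arrange that the largest $2k$ points of their union alternate between the two sets, starting with $\tilde S$. If $K=k$, let $\omega=\omega_{S\cup\tilde S}$. If $K>k$, let $\omega$ be the sum of $\omega_A$ over the $K-k$ sets $A$ formed by the largest $2k$ points and one other point. In both cases $\omega$ is negative on $S$ and positive on $\tilde S$. By (14), its moments of orders $1,\dots,q-1$ vanish and its total mass has absolute value at least one.

For a small constant $c_1>0$, set

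$$\varepsilon=c_1\min(\delta_q,1),\qquad \eta=c_1\min(\delta_{k+K-1},\sqrt\varepsilon),\qquad \bar q=2(k+K).$$

We define two regressions of bounded dimension, both with $v=1$. The first has predictor eigenvalues $S$ and the second has $\tilde S$. Both also have the same $\bar q+1$ distinct auxiliary eigenvalues in $[b/4,b/2]$, on which the regression coefficients vanish. At an eigenvalue $t$ in $S$ or $\tilde S$, give $\beta$ and $a$ the coordinates

$$\beta_t=\{\varepsilon|\omega(t)|/t\}^{1/2},\qquad a_t=\mp\,\eta\,\omega_{S\cup\tilde S}(t)/\beta_t,$$

with the minus sign on $S$. Then

$$\tilde\nu-\nu=\varepsilon\omega,\qquad \tilde\xi-\xi=\eta\,\omega_{S\cup\tilde S},\qquad a_t^2=O(\eta^2/\varepsilon)=O(c_1^2).$$

In the first regression, give $a$ equal auxiliary coordinates so that it has unit length. In the second, choose the squares of the auxiliary coordinates so that $a^T\Sigma^ia$ agrees with the first for $0\le i\le\bar q$. This is a fixed invertible Vandermonde system. Its solution differs from the equal weights by $O(\eta^2/\varepsilon)$, so it is positive for small $c_1$.

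Rotate each regression so that $a$ is the first coordinate vector. For small $c_1$, both noise variances are at least $1/2$. By (13), we obtain two cores with $\ell=2$ and $c_*=b/24$. They have the same $\Gamma$, because $v$, $g_0$ and $a^T\Sigma a$ agree.

Take $\tau=(c_*/2)\sqrt{r/p}$. Then $\rho\asymp1/d$, and $\operatorname{tr}\Sigma^2\le r$ for large $n$. For every $U$, the two models belong to $\Theta_k$ and $\Theta_K$, and each $\beta$ loads on the leading components.

The three entries of $\tilde M_j-M_j$ vanish for $j<q$, $j<k+K-1$ and $j<\bar q$, respectively. For all $j$ they are $O(\varepsilon)$, $O(\eta)$ and $O(\eta^2/\varepsilon)$. Lemma C.1(a) gives

$$\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le C\sqrt n\left(\frac{\varepsilon}{d^{\,q}}+\frac{\eta}{d^{\,k+K-1}}+\frac{\eta^2}{\varepsilon d^{\,\bar q}}\right)+o(1)\le C'c_1+o(1).$$

For the third term we used $\varepsilon\ge c_1/\sqrt n$ and $\eta\le c_1\delta_{k+K-1}$, which make it $O(d^{-2})$. Choose $c_1$ so that the total variation is below $1-3\alpha$ for large $n$.

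By (14), the two values of $\sigma^2$ differ by at least $\varepsilon$, and those of $a^T\beta$ by at least $\eta$. Under $\mathbb P$, a valid interval contains both values of its target with probability at least $1-2\alpha-\mathrm{TV}(\mathbb P,\tilde{\mathbb P})>\alpha$. The same is then true at some $\theta\in\Theta_k$.

Finally, $\varepsilon\asymp L_\sigma$ and $\eta\asymp L_\beta$. When $K=k$, the second relation holds because both sides are of order $\min(\delta_{2k-1},1)$.

For $K=\infty$, part (a) follows from the case $K=k+1$. For (b), use a fixed finite $K>k$ with $(k+K-1)\gamma\ge1$, so that $\delta_{k+K-1}\ge1$. $\square$

*Proof of Theorem 4.4.* Write $\tilde\nu$ for the measure of the alternative. The measure $t\,d\tilde\nu(t)$ has more than $k$ atoms. Its $k$-point Gauss quadrature rule has positive weights and nodes in $[b,1]$. Denote this rule by $t\,d\nu(t)$. Its nodes are the roots of the monic orthogonal polynomial of degree $k$, which attains the minimum in (5).

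The classical error formula (Golub and Meurant, 2010) states that for $f\in C^{2k}[b,1]$ there is $t_f\in[b,1]$ with

$$\int f(t)\,t\,d(\tilde\nu-\nu)(t)=\frac{f^{(2k)}(t_f)}{(2k)!}\,w_k.$$

Taking $f(t)=t^{j-1}$ shows that $\Delta_j=0$ for $j\le2k$, that $\Delta_{2k+1}=w_k$, and that $\Delta_j\le2^jw_k$ for all $j$. Taking $f(t)=1/t$ gives $m_0\le\tilde m_0$.

Form the null model with $k$ spikes, measure $\nu$, and the same $v$ and $\tau$. Its noise variance is at least $\sigma_0^2$. By (13), both models come from cores with $\ell=1$ and $c_*=b\sigma_0^2/3$. Every rotation of the null model satisfies the conditions of Theorem 4.3, so the tests have asymptotic level at most $\alpha$ under $\mathbb P$.

Since $\operatorname{tr}\Sigma^2\sim\tau^2p=n/\rho^2$, we have $\sqrt n\rho^{2k+1}w_k/(\sqrt2\,v)\to h$. Lemma C.1(b) with $q=2k+1$ completes the proof. $\square$
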